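# Sharing Storage Without Resizing It: A Sharp Savings Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers facing a two-period tariff can pool batteries that each sized for itself, or they can size a common battery. We determine what fraction of the expected savings of the second arrangement is guaranteed by the first. We assume a common linear storage price, log-concave densities for the individual peak consumptions and for their sum, and no other restriction on dependence. Let $\bar\gamma=\min\{\gamma,1-\gamma\}$, where $\gamma$ is the arbitrage constant, and let $L=-\ln(1-\bar\gamma)$. The worst-case fraction over all group sizes is exactly

$$\min\left\{\frac12,\ \frac{L-\bar\gamma}{(1-\bar\gamma)L}\right\}.$$

No sizing rule that uses only the individual distributions guarantees more. Without the assumption on the individual consumptions, or without the assumption on their sum, no positive fraction is guaranteed.

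**Index Terms:** Storage Sharing, Risk Pooling, Log-Concavity, Cost Allocation

## I. Introduction

### A. Motivation

Chakraborty, Baeyens, Poolla, Khargonekar and Varaiya [1] study two ways to share storage. In Scenario I, which they call weak cooperation, consumers pool devices they already own. In Scenario II they choose their capacity jointly, which requires the distribution of their total consumption and an agreement before purchase. Both games have nonempty cores.

The case study in [1] runs Scenario I with the capacities that consumers would buy alone. This suggests a question that the two core theorems leave open: *how much of the value of cooperation remains for consumers who meet only after buying their batteries?*

### B. Literature Review

The cost model comes from Kalathil et al. [2]. They show that separate purchases can add up to too much or too little capacity, and that a spot market supports the joint optimum under an alignment condition. Their equilibrium purchases depend on joint statistics.

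Scenario II is a newsvendor pooling problem. Its benefit has been studied for Gaussian demand [3], under changes in variability [4], and for heavy tails [5]. Zhang [6] studies transshipment for general distributions. The direction in which pooling moves the optimal stock is examined in [7], [8], and the nonadditivity of quantile forecasts in [9]. We know of no earlier bound, uniform over group size and dependence, on the share of the pooling benefit that survives when the stock is left unchanged.

### C. Contributions and Paper Organization

We give such a bound and show that it is exact at every viable storage price. There are two different worst cases. For most prices, independent exponential consumptions or their reflections are extremal. When the storage price is close to half the tariff spread, a family with a common random factor is worse, and the guarantee stops at one half.

Section II formulates the problem and Section III recalls the tools. Section IV states the results, Section V evaluates them for the tariff of [1], and Section VI concludes. Proofs are in the appendix.

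## II. Problem Formulation

### A. System Model

Consumer $i\in\mathcal N=\{1,\dots,N\}$ has random peak consumption $\mathbf x_i$ with distribution function $F_i$. A coalition $\mathcal S$ consumes $\mathbf x_{\mathcal S}=\sum_{i\in\mathcal S}\mathbf x_i$, with distribution function $F_{\mathcal S}$. Storage and its connections are lossless, and there are no power limits.

### B. Cost of Storage

The peak and off-peak prices are $\pi_h$ and $\pi_\ell$, and $\pi_\delta=\pi_h-\pi_\ell$. Capacity costs $\pi_s\in(0,\pi_\delta)$ per unit per day. The arbitrage constant is $\gamma=1-\pi_s/\pi_\delta$. The expected daily cost in [1] can be written as

$$J_{\mathcal S}(C)=\pi_\ell\,\mathbb E\mathbf x_{\mathcal S}+\pi_\delta\big[(1-\gamma)C+\mathbb E(\mathbf x_{\mathcal S}-C)^+\big].$$

Its minimum $J^*_{\mathcal S}$ is attained at $C^*_{\mathcal S}=F_{\mathcal S}^{-1}(\gamma)$.

### C. Quantifying the Two Benefits

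The expected savings of the two scenarios are

$$B_{\rm I}(\mathcal S)=\sum_{i\in\mathcal S}J_i^*-J_{\mathcal S}\Big(\sum_{i\in\mathcal S}C_i^*\Big),\qquad B_{\rm II}(\mathcal S)=\sum_{i\in\mathcal S}J_i^*-J_{\mathcal S}^*.$$

We omit the argument when $\mathcal S=\mathcal N$. Subadditivity of the positive part gives $0\le B_{\rm I}\le B_{\rm II}$.

## III. Background: Log-Concave Distributions

A distribution function $F$ is *bi-log-concave* if $\ln F$ and $\ln(1-F)$ are concave. This holds for every log-concave density and for some multimodal ones. We use three known facts.

1. A density $f$ is log-concave exactly when it is positive on the interior of its interval of support and $f\circ F^{-1}$ is concave on $(0,1)$ [10].
2. A nondegenerate bi-log-concave $F$ has a continuous positive density on $\{0<F<1\}$. There $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing [11, Theorem 1].
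3. For integrable consumptions and $a\in(0,1)$, we have $\int_0^aF_{\mathcal N}^{-1}\ge\sum_i\int_0^aF_i^{-1}$. This is the comonotonic bound in convex order [12].

**Assumption 1.** Each $F_i$ is nondegenerate and bi-log-concave, and $\mathbf x_{\mathcal N}$ has a log-concave density.

A jointly log-concave density suffices, but the assumption only constrains $N+1$ one-dimensional distributions.

## IV. Main Results

### A. The Guarantee

For $t\in(0,1)$ and $L=-\ln(1-t)$, define

$$r(t)=\frac{L-t}{(1-t)L}=\sum_{j\ge1}\frac{jL^j}{(j+1)!}.$$

This function is increasing and equals $1/2$ at $\gamma_0\approx0.4747$. Set

$$\bar\gamma=\min\{\gamma,1-\gamma\},\qquad \rho(\gamma)=\min\{1/2,\ r(\bar\gamma)\}.$$

**Theorem 1.** *Under Assumption 1, $B_{\rm I}\ge\rho(\gamma)B_{\rm II}$.*

*Proof.* See Appendix A.

### B. Sharpness

**Theorem 2.** *Fix $\gamma\in(0,1)$. Consider all $N$ and all nonnegative consumptions with log-concave individual and aggregate densities and $B_{\rm II}>0$. The infimum of $B_{\rm I}/B_{\rm II}$ is $\rho(\gamma)$. If $\bar\gamma\le\gamma_0$, it is approached by independent, identically distributed consumptions.*

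*Proof.* See Appendix B.

One might try to improve the guarantee by adjusting the total capacity using the individual distributions. This is impossible.

**Theorem 3.** *Fix log-concave individual densities. If a capacity $C$ satisfies $J_{\mathcal N}(C)\le\sum_iJ_i^*$ for every coupling whose sum has a log-concave density, then $C=\sum_iC_i^*$.*

*Proof.* See Appendix C.

**Theorem 4.** *For every $\gamma\in(0,1)$, the infimum of $B_{\rm I}/B_{\rm II}$ is zero if either half of Assumption 1 is removed.*

*Proof.* See Appendix D.

### C. Sharing of Realized Cost

Allocation 1 of [1] settles each day's surpluses and deficits at $\pi_h$ if the group is short of stored energy, and at $\pi_\ell$ otherwise. Let $\xi_i$ be the resulting bill when the capacities are $C_i^*$. By [1, Theorem 4], $\sum_{i\in\mathcal S}\xi_i$ never exceeds the realized cost of $\mathcal S$ using its own batteries. Taking expectations and applying Theorem 1 to $\mathcal S$ gives the following.

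**Corollary 1.** *Every coalition $\mathcal S$ that satisfies Assumption 1 receives*

$$\sum_{i\in\mathcal S}(J_i^*-\mathbb E\xi_i)\ge\rho(\gamma)B_{\rm II}(\mathcal S).$$

Thus, for a jointly log-concave density, the daily rule of Scenario I gives all coalitions at once a $\rho(\gamma)$ share of what they could save on their own in Scenario II.

## V. Case Study

| $\bar\gamma$ | 0.1 | 0.2 | 0.3 | 0.4 | 3/7 | $[\gamma_0,0.5]$ |
|---|---|---|---|---|---|---|
| $\rho$ | 0.057 | 0.130 | 0.227 | 0.362 | 0.410 | 0.5 |

The prices in [1] are $\pi_h=55$, $\pi_\ell=20$ and $\pi_s=15$ cents per kWh, so $\bar\gamma=3/7$. At these prices, any group satisfying Assumption 1 obtains more than 40.9% of the Scenario II savings by connecting its batteries. At $\pi_s=17$ the guarantee is 50%. We have not tested Assumption 1 on the household data of [1].

## VI. Conclusions

Under Assumption 1, the worst-case ratio between weak and strong cooperation is an explicit function of the storage price and the tariff. It tends to zero when storage is nearly free or barely viable, so joint sizing can matter most at those extremes. For independent log-concave consumptions and $\bar\gamma>\gamma_0$, our results place the worst-case ratio in $[1/2,r(\bar\gamma)]$ but do not determine it.

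## References

[1] P. Chakraborty, E. Baeyens, K. Poolla, P. P. Khargonekar and P. Varaiya, "Sharing storage in a smart grid: A coalitional game approach," arXiv:1712.02909.

[2] D. Kalathil, C. Wu, K. Poolla and P. Varaiya, "The sharing economy for the smart grid," arXiv:1608.06990.

[3] G. D. Eppen, "Effects of centralization on expected costs in a multi-location newsboy problem," *Management Science*, 1979.

[4] Y. Gerchak and Q.-M. He, "On the relation between the benefits of risk pooling and the variability of demand," *IIE Transactions*, 2003.

[5] K. Bimpikis and M. G. Markakis, "Inventory pooling under heavy-tailed demand," *Management Science*, 2016.

[6] J. Zhang, "Transshipment and its impact on supply chain members' performance," *Management Science*, 2005.

[7] H. Yang and L. Schrage, "Conditions that cause risk pooling to increase inventory," *European J. Operational Research*, 2009.

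[8] B. Aydın, K. Guler and E. Kayış, "A copula approach to inventory pooling problems with newsvendor products," arXiv:1202.3180.

[9] S. Hu and Y. Kang, "Coherence is not enough: Aggregation constraints across predictive distributions, forecasts and decisions," arXiv:2609.15167.

[10] S. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Annals of Probability*, 1996.

[11] L. Dümbgen, P. Kolesnyk and R. A. Wilke, "Bi-log-concave distribution functions," arXiv:1508.07825.

[12] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas and D. Vyncke, "The concept of comonotonicity in actuarial science and finance: Theory," *Insurance: Mathematics and Economics*, 2002.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems*, Interscience, 1966.

## Appendix

### A. Proof of Theorem 1

We first eliminate the individual distributions, leaving a linear inequality for the derivative of the aggregate quantile function. The classical sign-change method [13] reduces this inequality to truncated exponential densities, for which we verify it.

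#### 1) Normalization

Let $z=\sum_iC_i^*$. If $z=C^*_{\mathcal N}$, then $B_{\rm I}=B_{\rm II}$. The substitution $(\mathbf x_i,\gamma)\mapsto(-\mathbf x_i,1-\gamma)$ preserves both benefits and Assumption 1, and we never use nonnegativity of consumption. It therefore suffices to prove $B_{\rm I}\ge\min\{1/2,r(\gamma)\}B_{\rm II}$ when $z<C^*_{\mathcal N}$.

Put

$$m=\frac{1-\gamma}{\gamma},\qquad L=\ln(1+1/m),\qquad b=(1+m)L-1,\qquad \kappa=\frac bm.$$

Both $L$ and $b=L/(1-e^{-L})-1$ decrease with $m$. Let $m_0$ correspond to $\gamma_0$. It solves $b=1-L$, that is, $(2+m)L=2$. Evaluation gives $1.1<m_0<10/9$. Define

$$\omega=\frac b{1-L}\quad(m\ge m_0),\qquad \omega=1\quad(m\le m_0).$$

Then $\omega\le1$ and $\omega/(1+\omega)=\min\{1/2,r(\gamma)\}$. Also,

$$\kappa(1+m+\omega)=\omega\qquad(m\ge m_0).\tag{1}$$

For $0<v<1+m$, let

$$Q(v)=F_{\mathcal N}^{-1}(\gamma v),\qquad \tilde Q(v)=\sum_iF_i^{-1}(\gamma v),$$

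with derivatives $q$ and $\tilde q$. By Section III:

- $1/q$ is positive and concave;
- $v\tilde q(v)$ is nondecreasing and $(1+m-v)\tilde q(v)$ is nonincreasing;
- $\int_0^uQ\ge\int_0^u\tilde Q$ for every $u$.

Set $G=B_{\rm I}/(\gamma\pi_\delta)\ge0$ and

$$H=\int_0^{1+m}(z-Q)^+,\qquad K=\int_0^{1+m}(Q-z)^+,\qquad D=\int_0^1(Q-z)^+.$$

Since $J_{\mathcal N}'=\pi_\delta(F_{\mathcal N}-\gamma)$, we have $B_{\rm II}-B_{\rm I}=\gamma\pi_\delta D$. **Our goal is $G\ge\omega D$.**

Because $\tilde Q(1)=z$ and $Q,\tilde Q$ have equal integrals,

$$H+G=\int_0^1v\tilde q\,dv,\qquad K+G=\int_1^{1+m}(1+m-v)\tilde q\,dv.$$

The second identity and monotonicity give

$$\tilde q(v)\ge\frac{K+G}{m(1+m-v)}\qquad(v\le1).\tag{2}$$

Let $p=F_{\mathcal N}(z)/\gamma<1$. If $p=0$, then $H=0$ and $K\ge(1+m)D$. Integrating (2) against $v$ gives $G\ge\kappa((1+m)D+G)$. For $m\ge m_0$, (1) proves the goal. For $m<m_0$, first replace $\kappa$ and $(1+m)\kappa$ by their smaller values at $m_0$.

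From now on $p>0$. Write $g=1-p$, $n=m+g$ and $u=p^2$. Then

$$H=\int_0^pvq,\qquad K=\int_p^{1+m}(1+m-v)q,\qquad D=\int_p^1(1-v)q.$$

Define also $U=\int_u^p(v-u)q$.

We use the decreasing function

$$\varphi(t)=2\int_0^1\frac{1-s}{1+ts}\,ds\qquad(t\ge-1).$$

For $t\ge0$, the product $(1+t)\varphi(t)$ is increasing, and Jensen's inequality gives

$$\varphi(t)\ge\frac1{1+t/3},\qquad 1-\varphi(t)\ge\frac t{3+1.5t}\ge\frac t3-\frac{t^2}6.\tag{3}$$

Moreover, $t/(1-\varphi(t))$ is three times the harmonic mean of $1+ts$ under the density $6s(1-s)$, so it is concave. It equals $3$ at zero and exceeds $9.6$ at $16/3$. Hence

$$1-\varphi(t)\le\frac t{3+1.2t}\qquad(0\le t\le16/3).\tag{4}$$

#### 2) Eliminating the individual distributions

**Lemma 1.** *The inequality*

$$G+U\ge\theta(H+G)+\eta(K+G)\tag{5}$$

*holds for each of the pairs $(\theta,\eta)=(0,\eta_0)$, $(g^2,\bar\eta(m))$ and $(2pg^2,0)$, where*

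$$\eta_0=\frac{g^2(1+p)^2}{2m(m+2g/3)},\qquad \bar\eta(m)=\frac{pg^2}{m^2}\,\varphi(g/m).$$

*Proof.* We have

$$G+U=\int_0^u(Q-\tilde Q)+\int_u^1(v-u)\tilde q\ \ge\int_u^1(v-u)\tilde q.$$

For $k\in[u,1]$, let $\theta=\theta(k)=k^{-1}\int_u^k(1-u/v)\,dv$. On $(0,k)$, the function $(1-u/v)^+-\theta$ is nondecreasing and has mean zero. Since $v\tilde q$ is also nondecreasing,

$$\int_0^k\big((v-u)^+-\theta v\big)\tilde q\ge0.$$

On $[k,1]$, the function $a(v)=(1-\theta)v-u$ is nonnegative. Applying (2) there proves (5) with

$$\eta=\frac1m\int_k^1\frac{a(v)}{1+m-v}\,dv.$$

Decreasing $\theta$ or $\eta$ preserves (5). Taking $k=u$ and using (3) gives the first pair. Taking $k=1$ gives the third, since $\theta(1)\ge(1-u)^2/2\ge2pg^2$.

For the second pair, note that $\theta(1)=1-p^2(1+2\ln(1/p))\ge g^2$. Choose $k$ with $\theta(k)=g^2$, and put $\ell=\ln(k/u)$. Then

$$\ell-\ln(1+\ell)=-\ln(1-g^2).$$

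We claim that $\ell\le\bar\ell:=g\sqrt{2/p}$. The function $\bar\ell-\ln(1+\bar\ell)+\ln(1-g^2)$ vanishes at $g=0$. Its derivative in $g$ has the sign of

$$(2-g)(1+g)-2p(1+\bar\ell)=g\big(2+p-2\sqrt{2p}\big)\ge0,$$

which proves the claim. Since $k=p(1+\ell)/(1+g)$, it follows that

$$\int_k^1a=\frac{p(4g^2-p^2\ell^2)}{2(1+g)}\ge pg^2=\int_p^12p(v-p)\,dv.$$

Also $a(v)-2p(v-p)=p^2(1-v)\ge0$. Thus $a\mathbf 1_{[k,1]}-2p(v-p)^+$ is nonpositive before $k$, nonnegative after $k$, and has nonnegative integral. Integrating it against the increasing function $1/(1+m-v)$ yields

$$\eta\ge\frac{2p}m\int_p^1\frac{v-p}{1+m-v}\,dv=\bar\eta(m).\qquad\square$$

#### 3) Reduction to one parameter

For $0\le\theta<1$, $\eta\ge0$ and $\beta>0$, consider the linear functional

$$\Phi(q)=\theta H-U+\eta K-\beta D=\int_0^{1+m}wq,$$

where

$$w(v)=\begin{cases}\theta v-(v-u)^+,&v<p,\\ \eta(1+m-v)-\beta(1-v)^+,&v>p.\end{cases}$$

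Call $(\theta,\eta,\beta)$ *admissible* if the actual consumptions satisfy $\Phi(q)\le(\beta/\omega)(G-\omega D)$. Convex combinations of admissible triples are admissible. If (5) holds, then $(\theta,\eta,\omega(1-\theta-\eta'))$ is admissible whenever $0\le\eta'\le\eta$ and $\theta+\eta'<1$. It suffices to find an admissible triple with $\Phi(q)\ge0$.

The weight $w$ is nonpositive on an interval $[v_1,v_2]\subset[u,1]$ containing $p$, and nonnegative elsewhere. If this interval is a point, then $\Phi(q)\ge0$. Otherwise, replace $1/q$ by its chord through $v_1,v_2$. This increases $q$ inside the interval and decreases it outside, so it does not increase $\Phi$. The chord is positive on $(0,1+m)$. It therefore suffices to test

$$q_\lambda(v)=\frac1{1+\lambda(v-p)},\qquad -1/n\le\lambda\le1/p.$$

For these functions,

$$2\Phi(q_\lambda)=\theta p^2\varphi(-\lambda p)-g^2p^2\varphi(-\lambda gp)+\eta n^2\varphi(\lambda n)-\beta g^2\varphi(\lambda g).\tag{6}$$

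Let $M_0=\int w=\Phi(q_0)$ and $M_1=\int(v-p)w$. Explicitly,

$$2M_0=(\theta-g^2)p^2+\eta n^2-\beta g^2,\qquad 6M_1=(g^3-\theta)p^3+\eta n^3-\beta g^3.$$

Replacing the convex function $q_\lambda$ by its own chord through $v_1,v_2$ shows that

$$M_0\ge0\ \text{ and }\ \lambda M_1\le0\quad\Longrightarrow\quad\Phi(q_\lambda)\ge0.\tag{7}$$

Indeed, that chord is positive at $p$, and its slope has the sign of $-\lambda$.

Define

$$(\theta,\sigma)=\begin{cases}(g^2,1),&g\ge0.01,\\ (0.9g^2+0.2pg^2,\ 0.9),&g<0.01.\end{cases}$$

By Lemma 1, the following triple is admissible:

$$\eta=\sigma\bar\eta(m),\qquad \beta=\omega\big(1-\theta-\sigma\bar\eta(\max\{m,m_0\})\big).\tag{8}$$

Here we used that $\bar\eta$ decreases with $m$ and that $\bar\eta(m_0)<pg^2$.

**Lemma 2.** *For the triple (8), $\Phi(q_\lambda)\ge0$ whenever $0\le\lambda\le1/p$.*

We prove this lemma in parts 4–6 and treat negative $\lambda$ in part 7. Throughout parts 4–6, the quantities $H,U,K,D$ are evaluated at a test function.

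Since $\theta\ge g^2$, formula (6) shows that $X:=\theta H-U\ge0$ for $\lambda\ge0$. The quantities $X$ and $D$ do not depend on $m$. The product

$$\bar\eta K=\tfrac12pg^2(1+g/m)^2\varphi(g/m)\varphi(\lambda n)$$

is nonincreasing in $m$. Hence the case $m<m_0$ follows from the case $m=m_0$. For $m\ge m_0$, we must prove

$$X+\eta(K+\omega D)\ge\omega(1-\theta)D.\tag{9}$$

Decreasing $\eta$ only makes (9) harder.

#### 4) The case $p\le1/3$

Drop $X$ and replace $\eta$ by $2pg^2\kappa$. This is allowed because $\kappa=\varphi(1/m)/(2m^2)$. The remaining weight on $(p,1+m)$ changes sign at most once, from negative to positive. Since $vq_\lambda$ is nondecreasing, it suffices to test $1/v$. For this function,

$$D=\frac{g^2}{2p}\varphi(g/p),\qquad K=(1+m)D+(1+m)\ln(1+m)-mp.$$

By (1), the required inequality becomes

$$(1-L)\big[(1+1/m)\ln(1+m)-p\big]\ge\tfrac12\varphi(g/p)\,(3/2-p).$$

For $m\ge m_0$ we have $1-L\ge11/31$ and $(1+1/m)\ln(1+m)\ge1.416$. Also $\varphi(g/p)\le\varphi(2)<0.648$. The inequality follows from

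$$\tfrac{11}{31}(1.416-p)\ge0.324\,(1.5-p)\qquad(p\le1/3).$$

#### 5) Removing $m$ when $p\ge1/3$

For $m\ge m_0$, the quantity $(K/\omega+D)/m^2$ is the integral of $q_\lambda$ over $v>p$ against the weight

$$\frac{1-vL}{mb}\quad(v\le1),\qquad \Big(1-\frac{v-1}m\Big)^+\frac{1-L}{mb}\quad(v\ge1).$$

We claim that this weight is nondecreasing in $m$ for $v\ge1/3$. The ratio $(1-vL)/(1-L/3)$ is nonincreasing in $L$ for $1/3\le v\le1$. It thus suffices to show that $(3-L)/(mb)$ is nonincreasing in $L$.

The inequality $y\coth y\le1+y^2/3$ gives $b\le L/2+L^2/12$. Therefore

$$\frac d{dL}\ln\frac{3-L}{mb}=\frac{2+2b-L}L-\frac1b-\frac1{3-L}\le\frac L6-\frac{3L}{(6+L)(3-L)}\le0.$$

This proves the claim. The case $v=1$ also shows that $m\omega$ is nonincreasing for $m\ge m_0$.

The factors $1/\omega$ and $m^2\bar\eta(m)$ are nondecreasing in $m$. After dividing (9) by $\omega$, we see that it suffices to prove (9) at $m_0$. Finally, $\bar\eta$ and $\bar\eta K$ are nonincreasing in $m$, and $m_0<10/9$. So it suffices to prove (9) with **$m=10/9$ and $\omega$ replaced by $1$**.

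#### 6) The remaining inequality

By (3), we may replace $\bar\eta$ by $\eta_*=0.81pg^2/(1+0.3g)$. Put

$$A=\frac{\eta_*n^2}{g^2}=\frac{p(1+0.9g)^2}{1+0.3g},\qquad \beta_*=1-g^2-\eta_*=\frac{p(1+1.3g-0.51g^2)}{1+0.3g},$$

$$M=A-\beta_*=\frac{p(0.5g+1.32g^2)}{1+0.3g}.$$

*Suppose $g<0.01$.* The triple to be checked is a mixture of two triples.

- With weight $0.9$, it uses $(g^2,\eta_*,\beta_*)$. Here $2M_0/g^2=M\ge0.49g$ and $6M_1/g^2\le An-p^4\le0.18$.
- With weight $0.1$, it uses $(2pg^2,0,1-2pg^2)$. Here $2M_0/g^2\ge-4g$ and $6M_1/g^2\le g-2p^4\le-1.9$.

The mixture has $M_0\ge0$ and $M_1\le0$, so (7) applies.

*Suppose $0.01\le g\le2/3$.* Put $t=\lambda n\le16/3$. The series $\varphi(-y)=1+y/3+y^2/6+\cdots$ has positive coefficients. Hence

$$p^2\big[\varphi(-\lambda p)-\varphi(-\lambda gp)\big]\ge\frac{\lambda p^4}3+\frac{\lambda^2p^4(1-g^2)}6.$$

Adding $\beta_*(1-\varphi(\lambda g))$ and using (3) gives a total of at least $\lambda\nu/3$, where

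$$\nu=p^4+\chi\beta_*g,\qquad \chi=\begin{cases}1,&g\le0.38,\\ 2p/(1+p),&g>0.38.\end{cases}$$

In the first case, $p^2\ge g$ and $\beta_*\le1-g^2$, so the quadratic terms have nonnegative sum. In the second case, we used $\lambda\le1/p$. Equations (4) and (6) now give

$$\frac{2\Phi(q_\lambda)}{g^2}\ge M+\frac{t\nu}{3n}-\frac{At}{3+1.2t}.$$

By Cauchy–Schwarz, the right side is nonnegative if $\sqrt{1.2M}+\sqrt{\nu/n}\ge\sqrt A$. Equivalently, we need

$$\sqrt{0.6g+1.584g^2}+\sqrt{R(g)}\ge1+0.9g,\tag{10}$$

where

$$R(g)=\frac{0.9\,\big[p^3(1+0.3g)+\chi g(1+1.3g-0.51g^2)\big]}{1+0.9g}.$$

On each of three intervals we bound $R$ below by an affine function. With this replacement, the left side of (10) is concave, so only the endpoints need checking.

| Interval | Lower bound on $R$ | Left side at endpoints, rounded down | Right side |
|---|---|---|---|
| $[0.01,\,0.1]$ | $0.9-2.34g$ | $1.014,\ 1.091$ | $1.009,\ 1.09$ |
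| $[0.1,\,0.38]$ | $0.755-0.8g$ | $1.096,\ 1.347$ | $1.09,\ 1.342$ |
| $(0.38,\,2/3]$ | $0.63-0.48g$ | $1.344,\ 1.607$ | $1.342,\ 1.6$ |

It remains to justify the affine bounds. For $g\le0.38$, the bracket in $R$ equals

$$1-1.7g+3.4g^2-0.61g^3-0.3g^4\ \ge\ 1-1.7g+3.1g^2.$$

The first bound follows by dropping $3.1g^2$. The second reduces to $0.145-1.4095g+3.51g^2\ge0$, and this quadratic has negative discriminant.

For the third bound, put $y=g-0.4\in[-0.02,0.27]$. The product of $R-0.63+0.48g$ and $(1+0.9g)(2-g)/0.3$ equals

$$(0.055552+0.15456y)+y^2(4.7036-15.264y)+y^4(3.36+0.9y).$$

Each parenthesis is positive. This proves (10), and hence Lemma 2.

#### 7) Negative $\lambda$

Return to arbitrary $m$. By Lemma 2, the triple (8) has $M_0\ge0$. If it also has $M_1\ge0$, then (7) covers $\lambda<0$ and we are done.

Otherwise, consider the admissible triple $(0,\eta_0,\omega)$. We have $n^2\ge(m+2g/3)(m+4g/3)$ and $(1+p)^2/2-p^2=1-g^2/2$. Its first moment $M_0$ therefore satisfies

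$$\frac{2M_0}{g^2}\ge1-\omega-\frac g2+\frac{2g}{3m}.$$

The right side is nonnegative for $m\le4/3$. For $m>4/3$ it is smallest at $g=1$. It is nonnegative there because part 5 gives

$$\omega\le\frac{m_0}m\le\frac12+\frac2{3m}.$$

Thus $M_0\ge0$, and in particular $\eta_0n^2\ge\omega g^2$. Since $n\ge g$, this triple also has $M_1\ge0$.

Some convex combination of the two triples consequently has $M_0\ge0$ and $M_1=0$. By (7), it satisfies $\Phi(q_\lambda)\ge0$ for every allowed $\lambda$. Hence $G\ge\omega D$ in all cases. $\blacksquare$

### B. Proof of Theorem 2

Theorem 1 gives the lower bound. We give one family for each branch of $\rho$.

*The value $r(\bar\gamma)$.* Suppose $\gamma\le1/2$, and take independent exponential consumptions of mean one. Their sum has a log-concave density, and $C_i^*=L=-\ln(1-\gamma)<1$. Since $\mathbf x_{\mathcal N}/N\to1$ in $L^1$,

$$\frac{B_{\rm I}}{N\pi_\delta}\to(1-\gamma)-(1-L)=L-\gamma,\qquad \frac{B_{\rm II}}{N\pi_\delta}\to(1-\gamma)L.$$

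The ratio tends to $r(\gamma)$. For $\gamma>1/2$, take $\mathbf x_i=T-\mathbf y_i$, where the $\mathbf y_i$ are independent exponentials conditioned to be at most $T$. Let $N\to\infty$ and then $T\to\infty$. By reflection, the ratio tends to $r(1-\gamma)$.

*The value $1/2$.* Fix $N\ge2$ and put $s=\gamma-\varepsilon$. Let $V$ be uniform on $[-s,1-s]$. Independently, let $(W_1,\dots,W_N)$ be Dirichlet with all parameters equal to $2$. Set $\mathbf x_i=1+VW_i\ge0$.

The sum $N+V$ is uniform. The density of $VW_i$ on $[-s,1-s]$ is

$$(2N-1)\Big(1+\frac ys\Big)^{2N-2}\quad(y\le0),\qquad (2N-1)\Big(1-\frac y{1-s}\Big)^{2N-2}\quad(y\ge0),$$

which is log-concave.

Write $a=N/(2N-1)$. As $\varepsilon\downarrow0$, we have $z=N+a\varepsilon+O(\varepsilon^2)$, whereas $C^*_{\mathcal N}=N+\varepsilon$. All the variables $\mathbf x_i-1$ have the same sign, so pooling unit capacities saves nothing. Integrating the distribution functions from those capacities gives

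$$\frac{B_{\rm I}}{\pi_\delta}=\frac{a(1-a)}2\varepsilon^2+O(\varepsilon^3),\qquad \frac{B_{\rm II}-B_{\rm I}}{\pi_\delta}=\frac{(1-a)^2}2\varepsilon^2+O(\varepsilon^3).$$

The ratio tends to $a$, which tends to $1/2$ as $N\to\infty$. $\blacksquare$

### C. Proof of Theorem 3

Take the coupling $\mathbf x_i=F_i^{-1}(V)$ with a common uniform $V$. The quantile function of the sum is $\sum_iF_i^{-1}$. Its density, composed with this quantile function, is

$$\Big(\sum_i\frac1{f_i\circ F_i^{-1}}\Big)^{-1}.$$

A harmonic sum of positive concave functions is concave, so the sum has a log-concave density. For this coupling, $J_{\mathcal N}$ has the unique minimizer $\sum_iC_i^*$, with value $\sum_iJ_i^*$. Every other capacity costs strictly more. $\blacksquare$

### D. Proof of Theorem 4

Let $V$ be uniform on $[0,1]$.

*No assumption on the sum.* Put $s=\gamma-\varepsilon$ with $0<\varepsilon<\bar\gamma$. Let $\mathbf x_1=V$. Let $\mathbf x_2=V$ if $V\le s$, and $\mathbf x_2=1+s-V$ otherwise. Both consumptions are uniform, while $z=2\gamma$ and $C^*_{\mathcal N}=1+s$. Direct integration gives

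$$B_{\rm I}=\pi_\delta\varepsilon^2,\qquad B_{\rm II}=\pi_\delta\varepsilon(1-\gamma).$$

The ratio tends to zero with $\varepsilon$.

*No assumption on individuals.* Take $N>1/(1-\gamma)$. Independently of $V$, choose one consumer uniformly at random. This consumer uses $V$ and the others use nothing. The sum is uniform, but every $C_i^*$ is zero. Hence $B_{\rm I}=0$, while $B_{\rm II}=\pi_\delta\gamma^2/2>0$. $\blacksquare$
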